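\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pZ}{\mbox{\textit{Player 0}}}
\newcommand{\pO}{\mbox{\textit{Player 1}}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cof}{cof}

\title{Winning families of strategies in tree games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-stochastic tree game with a finite arena and a regular objective need not be determined.
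We ask how many deterministic strategies a player needs so that every strategy of the opponent is beaten by one of them.

We show that this number is not computable: already for safety objectives, it can be made equal to the running time of a given Turing machine.
For general regular objectives it is also undecidable whether countably many strategies suffice.
Moreover, ten of the twelve cardinals of Cichoń's diagram occur as such numbers.
For instance, in one finite game the two players need exactly as many strategies as the cofinality and the additivity of Lebesgue measure, respectively.
\end{abstract}

\section{Introduction}
\label{s:intro}

In the tree games of Mio \cite{Mio}, a play may split into sub-games that run independently, so its outcome is a tree.
Przybyłko \cite{Prz} studied non-stochastic tree games whose winning sets are regular tree languages.
He showed that such games need not be determined under deterministic strategies, and that on finite arenas determinacy is decidable.
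His undetermined games encode ``matching pennies'' (cf.\ \cite{Prz}, Theorem~2).
There each player has two strategies such that, whatever the opponent does, one of the two beats it.

We ask whether the lack of determinacy always has such a small witness.
Call a set of strategies of one player a \emph{winning family} if every strategy of the opponent is beaten by some member of the set.
A player has a winning family exactly when the opponent has no winning strategy.
The least size of such a family, which we call the \emph{norm}, measures how far the player is from winning.
It is the number of different hints needed by an adviser who knows the opponent's strategy and may speak once, before the play starts.
Which norms occur in finite games, and can they be computed?

There are reasons to expect a tame answer.
The set of winning strategies is regular (cf.\ \cite{Prz}, Lemma~5), and by a theorem of Niwiński \cite{Niw} a regular tree language is countable or of size continuum, and one can decide which (see also \cite{KRB}).
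The undecidability results of Przybyłko and Skrzypczak \cite{PS} concern values of games with randomness, whereas here there is none.
The closest problem we know is \emph{explorability} \cite{HIK}, which is related to population control \cite{BDGGG}.
There one builds finitely or countably many runs of a word automaton, letter by letter, and one of them has to accept whenever the word is in the language.
The builder has perfect information, and for safety automata both versions are decidable.

\paragraph{Our contribution.}
We prove two theorems, both for non-stochastic games on one fixed arena with eight vertices.
The first turns a Turing machine into a safety objective for which the norm of $\pZ$ is exactly the running time of the machine.
Hence it is undecidable whether a finite winning family exists.
A variant with a regular objective that is not a safety one gives the same for countable families.

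The second theorem realises as norms all the cardinals of Cichoń's diagram except $\cov(\cN)$ and $\non(\cN)$, which we leave open.
Viewing these cardinals as norms of relations is standard, cf.\ Vojtáš \cite{Voj} and Blass \cite{Bla}, and their descriptive complexity was studied in \cite{BlaSimple}.
Our relations have to be checked by a finite automaton.
For eight of the ten cardinals, known relations can be used as they stand.
The usual descriptions of the other two, $\add(\cN)$ and $\cof(\cN)$, count up to an unbounded threshold, and we need a new construction.
It follows that ZFC does not decide, for certain explicit finite games, whether the two players need equally many strategies.
An earlier independence result for tree automata, about isomorphism of automatic structures, is due to Finkel and Todorčević \cite{FT}.

\paragraph{Outline.}
Section~\ref{s:def} fixes the notation and lists the facts we quote.
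Section~\ref{s:main} states the theorems and explains the ideas behind them.
In Section~\ref{s:rel} we turn definable relations into tree games.
The theorems are proved in Sections~\ref{s:machine} and~\ref{s:card}, and Section~\ref{s:end} lists open problems.

\section{Basic definitions}
\label{s:def}

We work in ZFC and write $\fc=2^{\aleph_0}$.
``Almost all'' means all but finitely many, and ``countable'' includes finite.
For $f,g:\nat\to\nat$ we write $f\le^* g$ if $f(n)\le g(n)$ for almost all $n$.
A function $h:\nat\to\nat$ is \emph{divergent} if it tends to infinity.

\paragraph{Trees and automata.}
A tree is a function $t:2^*\to\Gamma$, where the finite alphabet $\Gamma$ contains a blank letter $\flat$ and all descendants of a blank node are blank.
Trees carry the product topology.
A set of trees is \emph{regular} if a nondeterministic parity tree automaton recognises it.
By Rabin's theorem \cite{Rab}, the regular sets are, effectively, those definable in monadic second-order logic (MSO), and the MSO theory of the binary tree is decidable.
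A \emph{safety} language is one recognised by a $\mathcal W_{0,0}$-automaton, i.e., an automaton all of whose runs are accepting.

\paragraph{Tree game.}
We follow \cite{Prz}.
An \emph{arena} is a directed graph with an initial vertex, in which every vertex has a non-blank label and an ordered pair of successors.
Every vertex belongs to $\pZ$, belongs to $\pO$, or is \emph{branching}.
The nodes of the unfolding of the arena are identified with $2^*$.
A \emph{strategy} of either player is a function $2^*\to\{0,1\}$.
Strategies $\sigma$ of $\pZ$ and $\pi$ of $\pO$ prune the unfolding: a branching node keeps both children, a node $w$ of $\pZ$ keeps the child $w\sigma(w)$, and a node $w$ of $\pO$ keeps $w\pi(w)$.
The \emph{play} $G(\sigma,\pi)$ is the resulting labelled tree, with the removed sub-trees blank.

In this paper a \emph{game} $G$ is a finite arena together with a regular set of trees $L$, the \emph{objective} of $\pZ$, given by an automaton.
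We say that $\sigma$ \emph{beats} $\pi$ if $G(\sigma,\pi)\in L$, and that $\pi$ beats $\sigma$ otherwise.

\paragraph{Norm.}
By $\norm{G}_i$ we denote the least cardinality of a winning family of \textit{Player~$i$}, or $\infty$ if there is no such family.
Thus \textit{Player~$i$} has a winning strategy iff $\norm{G}_i=1$ iff $\norm{G}_{1-i}=\infty$.
In an undetermined game both norms lie between $2$ and $\fc$.

\paragraph{Cichoń's diagram.}
Let $\cM$ and $\cN$ be the ideals of meagre and of Lebesgue null sets of reals.
For such an ideal $\mathcal I$, the cardinal $\add(\mathcal I)$ is the least number of members whose union is not in $\mathcal I$, and $\cov(\mathcal I)$ is the least number of members covering the reals.
Further, $\non(\mathcal I)$ is the least size of a set of reals outside $\mathcal I$, and $\cof(\mathcal I)$ is the least size of a subfamily cofinal under inclusion.
The cardinals $\fb$ and $\fd$ are the least sizes of an unbounded and of a cofinal subset of $(\nat^\nat,\le^*)$.
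These ten cardinals, together with $\aleph_1$ and $\fc$, form Cichoń's diagram.

An \emph{$h$-slalom} is a sequence $S$ of sets $S(n)\subseteq\nat$ with $|S(n)|\le h(n)$.
It \emph{captures} $f\in\nat^\nat$ if $f(n)\in S(n)$ for almost all $n$.
We use the following classical facts (cf.\ \cite{BJ}, Chapter~2, and \cite{Bla}, Section~5).
\begin{itemize}\itemsep0em
\item[(F1)] $\aleph_1\le\add(\cN)\le\add(\cM)=\min(\fb,\cov(\cM))$ and $\max(\fd,\non(\cM))=\cof(\cM)\le\cof(\cN)\le\fc$. All these cardinals are uncountable.
\item[(F2)] $\non(\cM)$ is the least size of a set $F\subseteq\nat^\nat$ such that every function agrees infinitely often with some member of $F$.
Dually, $\cov(\cM)$ is the least size of a set $F\subseteq\nat^\nat$ such that no function agrees infinitely often with every member of $F$.
\item[(F3)] For every divergent $h$, the cardinal $\add(\cN)$ is the least size of a set of functions not all captured by one $h$-slalom, and $\cof(\cN)$ is the least number of $h$-slaloms that together capture all functions.
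\end{itemize}
Fact (F3), due to Bartoszyński, is often stated for one particular $h$.
The choice does not matter.
Given divergent $h$ and $h'$, take $k_0<k_1<\cdots$ with $h(n)\ge h'(j)$ for all $n\ge k_j$, and code the restriction of $f$ to $[k_j,k_{j+1})$ by a single number $f'(j)$.
Every $h'$-slalom then decodes to an $h$-slalom, which captures $f$ whenever the former captures $f'$.

\section{The size of winning families}
\label{s:main}

Our Turing machines are deterministic, start on the empty tape, and make at least one step.

\begin{thm}
\label{thm:machine}
From a Turing machine $M$ one can compute a game $G_M$ with a safety objective and a game $G_M^\omega$ with a regular objective such that:
\begin{enumerate}\itemsep0em
\item if $M$ halts after exactly $T$ steps, then $\norm{G_M}_0=\norm{G_M^\omega}_0=T$;
\item if $M$ does not halt, then $\norm{G_M}_0=\aleph_0$ and $\aleph_1\le\norm{G_M^\omega}_0\le\fc$.
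\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:cichon}
There are five games for which ZFC proves that the pair $(\norm{G}_0,\norm{G}_1)$ equals, respectively,
\[
(\fc,\aleph_1),\quad (\cof(\cN),\add(\cN)),\quad (\cof(\cM),\add(\cM)),\quad (\fd,\fb),\quad (\non(\cM),\cov(\cM)).
\]
\end{thm}

Lemma~\ref{l:compile} reduces both theorems to statements about MSO-definable relations.
Theorem~\ref{thm:machine} then follows from Lemmas~\ref{l:machine} and~\ref{l:omega}, and Theorem~\ref{thm:cichon} from Lemmas~\ref{l:easy} and~\ref{l:null}.
The next observation shows what remains decidable.

\begin{proposition}
\label{p:fixed}
Given a game $G$, a player $i$ and $k\in\nat$, one can decide whether $\norm{G}_i\le k$.
If the objective is open, then $\norm{G}_0$ is finite or $\infty$, and it can be computed.
\end{proposition}

\begin{proof}
A strategy is a subset of $2^*$.
Since the arena is finite, ``$\sigma$ beats $\pi$'' is expressed by an MSO formula over the binary tree.
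Hence $\norm{G}_i\le k$ and $\norm{G}_i=\infty$ are MSO sentences.
If the objective is open, then the strategies beaten by a given $\sigma$ form an open subset of the compact space of strategies of $\pO$.
So every winning family of $\pZ$ contains a finite one, and if $\norm{G}_0\ne\infty$ we find its value by trying $k=1,2,\dots$
\end{proof}

Together with Theorem~\ref{thm:machine} and the undecidability of halting, this gives the following.

\begin{corollary}
The existence of a finite winning family of $\pZ$ is $\Sigma^0_1$-complete, even for safety objectives, and no computable function of the game bounds the finite norms.
For regular objectives, the existence of a countable winning family is undecidable.
\end{corollary}

Before the proofs, we describe the difficulty they share.
An automaton can compare two words, or two numbers, written along the same branch.
It cannot compare words written in disjoint sub-trees.
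Our games therefore rely on conventions that the objective cannot enforce, but which are enforced by the size of the family.

In Theorem~\ref{thm:machine}, $\pO$ lists some configurations, one per sub-tree, including the initial one and no halting one.
A strategy of $\pZ$ names a configuration and claims that it is on the list while its successor is not.
One such claim is needed for each step of the computation.
To make the claim checkable, $\pZ$ must write the configuration in every sub-tree, and nothing forces the copies to be equal.
However, a finite family of strategies looks constant, in the relevant sense, on many sub-trees, and $\pO$ can put the list there.

For $\add(\cN)$ and $\cof(\cN)$ we need slaloms of divergent width, and divergence is not MSO-definable.
We let $\pO$ choose the width $h$ and give $\pZ$ a second way to win, by guessing $\liminf h$.
Countably many guesses handle all non-divergent widths.
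On the other hand, there are continuum many divergent widths of which no guess handles more than one.

\section{Definable relations as tree games}
\label{s:rel}

Consider the tree $\nat^*$ with the child relation and the natural order on the children of each node.
A \emph{move} is a $k$-tuple of subsets of $\nat^*$, for a fixed $k$.
A \emph{definable relation} $R$ is given by an MSO formula $\varphi(y,x)$ over this tree, where $y$ is a move of $\pZ$ and $x$ is a move of $\pO$.
We say that $y$ beats $x$ if $\varphi(y,x)$ holds, and that $x$ beats $y$ otherwise.
Winning families and the norms $\norm{R}_i$ are defined as for games.

\begin{lemma}
\label{l:compile}
There is an arena with eight vertices on which, for every definable relation $R$, one can compute a game $G$ with $\norm{G}_i=\norm{R}_i$ for $i=0,1$.
If $R$ is closed in the product topology, then one can compute such a game with a safety objective.
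\end{lemma}

The arena generates a copy of the binary tree and, at each of its nodes, lets each player choose one bit in a separate sub-game.

\begin{proof}
The vertices and their ordered successors are
\[
\mathsf a,\mathsf a'\to(\mathsf b,\mathsf d),\qquad
\mathsf b\to(\mathsf a,\mathsf a'),\qquad
\mathsf d\to(\mathsf p_0,\mathsf p_1),\qquad
\mathsf p_0,\mathsf p_1,\mathsf z,\mathsf z'\to(\mathsf z,\mathsf z').
\]
Vertex $\mathsf a$ is initial, $\mathsf p_i$ belongs to \textit{Player~$i$}, and all vertices other than $\mathsf p_0,\mathsf p_1$ are branching.
All vertices have the same label.

For $w=w_1\cdots w_l\in 2^*$ let $e(w)=0w_1\cdots 0w_l$.
The node $e(w)1i$ occurs in every play and belongs to \textit{Player~$i$}.
For a tree $t$ put $B_i(t)=\{w: t(e(w)1i1)\neq\flat\}$.
In a play, $B_i(t)$ depends only on the strategy of \textit{Player~$i$} and can be any subset of $2^*$.

For $u=(n_1,\dots,n_l)\in\nat^*$ let $\widehat u=0^{n_1}1\cdots0^{n_l}1$.
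Every binary word has a unique form $\widehat u\,0^j$.
So a set $B\subseteq 2^*$ codes the move whose $j$-th component, for $j<k$, is $\{u:\widehat u\,0^j\in B\}$, and every move has a code.

Let $L$ be the set of trees $t$ such that the moves coded by $B_0(t)$ and $B_1(t)$ satisfy $\varphi$.
Both codings are MSO-interpretations, so $L$ is effectively regular.
The strategies of each player are mapped onto the moves of that player, and one strategy beats another iff the same holds for their moves.
Hence the norms agree.

The decoding is continuous, so $L$ is closed whenever $R$ is.
In that case take an automaton for $L$, delete the transitions that use a state from which no tree is accepted, and set all ranks to $0$.
The new automaton accepts every tree of $L$.
Conversely, every finite prefix of a tree it accepts extends to a tree of $L$.
As $L$ is closed, the new automaton recognises $L$.
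\end{proof}

We will describe moves in more convenient terms.
A labelling by a finite alphabet is coded by a tuple of sets, through a surjection from tuples of bits onto the alphabet.
A function $f:\nat^l\to\nat$ is coded by its graph, a subset of $\nat^{l+1}$.
A sequence in $2^\nat$ is coded by the set of its prefixes.
A set that is not a correct code is read as the zero function or sequence, which does not affect the norms.

For a node $\bar n\in\nat^l$, the conditions $f(\bar n)\le g(\bar n)$ and $i<f(\bar n)$ compare children of $\bar n$, so they are definable.
So are the quantifiers ``for almost all'' and ``for infinitely many'' over the children of a node or along a branch.

\section{Reduction from the halting problem}
\label{s:machine}

Fix a machine $M$.
We may assume that its tape is one-way infinite and that it can make a step in every non-halting state.
A \emph{configuration} is a non-empty finite word over a finite alphabet $\Delta$, listing tape cells, in which exactly one letter also carries the state.
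We write $a\vdash b$ if $a$ is a non-halting configuration and $b$ results from $a$ by appending an empty cell and then making one step.
A finite automaton reading $a$ and $b$ in parallel can check this relation.
Let $c_0\vdash c_1\vdash\cdots$ be the computation of $M$, with $|c_0|=1$.
Since $|c_i|=i+1$, these configurations are pairwise different.

We define a relation $R_M$.
Each player labels $\nat^2$ with letters from $\Delta\cup\{\$\}$.
The \emph{word in row $n$} is read from the nodes $(n,0),(n,1),\dots$ up to, and excluding, the first $\$$.
It may be empty or infinite.
We denote it by $a_n$ for $\pZ$ and by $b_n$ for $\pO$.
In addition, $\pO$ marks a set of rows.

A move of $\pO$ is \emph{proper} if some row is marked and, for the first marked row $m$, the words $b_0,\dots,b_m$ are finite, one of them is $c_0$, and none is a halting configuration.
$\pO$ wins iff the move is proper and
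\begin{equation}
\label{eq:impl}
\bigl(\exists n\le m:\ a_n=b_n\neq\varepsilon\bigr)\ \Longrightarrow\ \bigl(\exists n\le m:\ a_n\vdash b_n\bigr).
\end{equation}

\begin{lemma}
\label{l:machine}
The relation $R_M$ is closed and effectively definable.
If $M$ halts after exactly $T$ steps, then $\norm{R_M}_0=T$.
If $M$ does not halt, then $\norm{R_M}_0=\aleph_0$.
\end{lemma}

\begin{proof}
Words are compared only within a row, so $R_M$ is definable.
A win of $\pO$ depends only on the marks of the rows $n\le m$ and on the first $|b_n|+1$ letters that each player writes in these rows.
Hence the pairs of moves won by $\pO$ form an open set, and $R_M$ is closed.

We start with the upper bounds.
An improper move is beaten by every move, so we consider only proper ones.
For $n\in\nat$, take the move of $\pZ$ with $c_0$ in row $n$ and the empty word elsewhere.
It beats every proper move with $n\le m$ and $b_n=c_0$, because the premise of \eqref{eq:impl} holds and the conclusion fails.
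Thus $\norm{R_M}_0\le\aleph_0$.

Suppose that $c_T$ is halting.
For $i<T$, let $y_i$ be the move with $c_i$ in every row.
Given a proper move, let $i$ be the largest index such that $c_i$ occurs among $b_0,\dots,b_m$.
By properness, $i$ exists and $i<T$.
For $y_i$ the premise of \eqref{eq:impl} holds, and the conclusion fails because $c_{i+1}$ does not occur.
Thus $\norm{R_M}_0\le T$.

For the lower bounds, let $k\in\nat$ be such that $c_0,\dots,c_k$ exist and are non-halting.
This covers all $k<T$ if $M$ halts, and all $k$ otherwise.
Take any $k$ moves of $\pZ$, and let $a^j_n$ be the word of the $j$-th move in row $n$.
We construct one move that beats them all.

The \emph{pattern} of row $n$ is the function $\{1,\dots,k\}\to\{0,\dots,k\}\cup\{\bot\}$ that sends $j$ to $l$ if $a^j_n=c_l$ with $l\le k$, and to $\bot$ if there is no such $l$.
There are finitely many patterns, so some rows $n_0<\dots<n_k$ have the same pattern $p$.
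Since $p$ takes at most $k$ values, some $i\in\{0,\dots,k\}$ is not a value of $p$.
Let $\pO$ write $c_l$ in row $n_l$ for $l=0,\dots,i$, write the empty word elsewhere, and mark only the row $n_i$.
This move is proper.

Suppose that the premise of \eqref{eq:impl} holds for the $j$-th move.
Then $a^j_{n_l}=c_l$ for some $l\le i$.
So $p(j)=l$, and $l<i$ by the choice of $i$.
Row $n_{l+1}$ also has pattern $p$, and therefore
\[
a^j_{n_{l+1}}=c_l\ \vdash\ c_{l+1}=b_{n_{l+1}}.
\]
This is the conclusion of \eqref{eq:impl}.
Hence $\norm{R_M}_0>k$.
\end{proof}

To pass from finite to countable families, we play infinitely many copies in parallel.
For a definable relation $R$, a move in $R^\omega$ is a sequence of moves of $R$, with the $n$-th one written below the node $n$.
A sequence $(y_n)$ of $\pZ$ beats $(x_n)$ iff $y_n$ beats $x_n$ for infinitely many $n$.
This relation is again effectively definable.

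\begin{lemma}
\label{l:omega}
If $\norm{R}_0$ is finite, then $\norm{R^\omega}_0=\norm{R}_0$.
If $\norm{R}_0=\aleph_0$, then $\aleph_1\le\norm{R^\omega}_0\le\fc$.
\end{lemma}

\begin{proof}
If $F$ is a finite winning family for $R$, then, by the pigeonhole principle, the constant sequences with values in $F$ form a winning family for $R^\omega$.
If $R$ has any winning family, then every sequence $(x_n)$ can be beaten in all coordinates, so $\norm{R^\omega}_0\le\fc$.

Now let $y^0,y^1,\dots$ be a list of moves of $\pZ$ in $R^\omega$, of length less than $\norm{R}_0$ in the first case and countable in the second.
For each $n$, the moves $y^j_n$ with $j\le n$ are fewer than $\norm{R}_0$, so some $x_n$ beats them all.
Against $(x_n)$, the move $y^j$ can win only in coordinates $n<j$.
Hence the list is not a winning family.
\end{proof}

Applying Lemma~\ref{l:compile} to $R_M$ and $R_M^\omega$ proves Theorem~\ref{thm:machine}.

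\section{Uncountable winning families}
\label{s:card}

We begin with the relations that can be taken from the literature.
As before, $\pZ$ plays $y$ and $\pO$ plays $x$.
\begin{itemize}\itemsep0em
\item In $D$, both moves are in $\nat^\nat$, and $y$ beats $x$ iff $x\le^*y$.
\item In $E$, both moves are in $\nat^\nat$, and $y$ beats $x$ iff $x(n)=y(n)$ for infinitely many $n$.
\item In $D\wedge E$, each player makes one move in $D$ and one in $E$, and $\pZ$ has to win both.
\item In $P_k$, for $k\ge1$, the moves are $y:2^*\to\{0,1\}$ and $x\in2^\nat$.
Here $y$ beats $x$ iff almost every interval of length $k$ contains an $n$ with $x(n)=y(x(0)\cdots x(n-1))$.
This is the $k$-constant prediction of Brendle and Shelah \cite{BS}.
\end{itemize}
All these relations are definable.

\begin{lemma}
\label{l:easy}
The pairs of norms of $D$, $E$, $D\wedge E$ and $P_1$ are $(\fd,\fb)$, $(\non(\cM),\cov(\cM))$, $(\cof(\cM),\add(\cM))$ and $(\fc,\aleph_1)$, respectively.
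\end{lemma}

\begin{proof}
For $D$ this is the definition of $\fd$ and $\fb$, and for $E$ it is (F2).

In $D\wedge E$, the product of two winning families of $\pZ$ is winning, and both projections of a winning family are winning.
So the norm of $\pZ$ is $\max(\fd,\non(\cM))$.
A family of $\pO$ is winning iff one of its projections is, so the norm of $\pO$ is $\min(\fb,\cov(\cM))$.
It remains to apply (F1).

In $P_1$, a sequence beaten by $y$ is determined by $y$ and a finite prefix.
So each $y$ beats only countably many sequences, which gives $\norm{P_1}_0\ge\fc$ and $\norm{P_1}_1\le\aleph_1$.
Conversely, given $x_0,x_1,\ldots\in2^\nat$, put $y(w)=x_j(|w|)$ for the least $j$ such that $w$ is a prefix of $x_j$, and $y(w)=0$ if there is no such $j$.
A long enough prefix of $x_j$ is not a prefix of any earlier sequence different from $x_j$, so $y$ beats every $x_j$.
This gives $\norm{P_1}_1\ge\aleph_1$ and $\norm{P_1}_0\le\fc$.
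\end{proof}

We turn to the null ideal.
Let $q,h:\nat\to\nat$ and $u,v:\nat^2\to\nat$.
We say that
\begin{itemize}\itemsep0em
\item $q$ \emph{touches} $h$ if $q\le^*h$ and $q(n)=h(n)$ for infinitely many $n$;
\item $v$ \emph{finds $u$ within $h$} if for almost all $n$ there is $i<h(n)$ with $v(n,i)=u(n,i)$.
\end{itemize}
Both notions are definable.
If $g\le^*h$, then finding within $g$ implies finding within $h$.

For a real $r\in[1,2]$ let $h^r(n)=\lfloor rn\rfloor$.
The first two items below show how touching separates these functions from the non-divergent ones.
The last two are standard.

\begin{lemma}
\label{l:div}
\leavevmode
\begin{enumerate}\itemsep0em
\item If $h$ is not divergent, then the constant function with value $\liminf h$ touches $h$.
\item Every $q$ touches $h^r$ for at most one $r\in[1,2]$.
\item For every set $A$ of fewer than $\fb$ divergent functions there is a divergent $g$ with $g\le^*h$ for all $h\in A$.
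\item There is a set of at most $\fd$ divergent functions that contains, for every divergent $h$, some $g\le^*h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is immediate.
If $r<s$ and $q\le^*h^r$, then $q(n)<h^s(n)$ for almost all $n$, which gives item~2.

For a divergent $h$, let $e_h(k)$ be the least number such that $h(n)\ge k$ for all $n\ge e_h(k)$.
For $d\in\nat^\nat$ let
\[
g_d(n)=\max\bigl(\{0\}\cup\{k\le n: d(k)\le n\}\bigr).
\]
The function $g_d$ is divergent.
Suppose that $e_h\le^*d$.
For large $n$, the number $k=g_d(n)$ satisfies $e_h(k)\le d(k)\le n$, and so $h(n)\ge k$.
Thus $g_d\le^*h$.
For item~3, take one $d$ that bounds all $e_h$ with $h\in A$.
For item~4, let $d$ range over a cofinal family.
\end{proof}

A slalom can be turned into a finder by reading it diagonally.
This device comes from Bartoszyński's proof of (F2), cf.\ \cite{Bar}.

\begin{lemma}
\label{l:find}
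Let $g$ be divergent.
\begin{enumerate}\itemsep0em
\item For every set of fewer than $\add(\cN)$ functions $u$, one $v$ finds them all within $g$.
\item There is a set of at most $\cof(\cN)$ functions $v$ such that every $u$ is found within $g$ by one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify finite tuples with natural numbers, and put $f_u(n)=(u(n,i))_{i<g(n)}$.
Given a $g$-slalom $S$, choose for each $n$ a list $(s_{n,i})_{i<g(n)}$ of tuples that includes all members of $S(n)$.
Let $v_S(n,i)$ be the entry of $s_{n,i}$ with index $i$, or $0$ if this is undefined.
If $f_u(n)=s_{n,i}$, then $v_S(n,i)=u(n,i)$.
So $v_S$ finds $u$ within $g$ whenever $S$ captures $f_u$.
Both items now follow from (F3).
\end{proof}

We can now define the last relation, $K$.
A move of $\pZ$ is a sequence $(q_m,v_m)_{m\in\nat}$ and a move of $\pO$ is a sequence $(h_m,u_m)_{m\in\nat}$, where $q_m,h_m:\nat\to\nat$ and $v_m,u_m:\nat^2\to\nat$ are arbitrary.
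$\pZ$ wins iff
\[
\text{for some $m$, \ $q_m$ touches $h_m$ \ or \ $v_m$ finds $u_m$ within $h_m$.}
\]
The $m$-th pairs are written below the node $m$, so $K$ is definable.

\begin{lemma}
\label{l:null}
$\norm{K}_0=\cof(\cN)$ and $\norm{K}_1=\add(\cN)$.
\end{lemma}

The infinitely many coordinates $m$ are needed for the second equality.
With a single coordinate, two moves of $\pO$ with different constant widths could not be touched by the same guess.

\begin{proof}
We first prove $\norm{K}_0\ge\cof(\cN)$ and $\norm{K}_1\le\add(\cN)$.
For $r\in[1,2]$ and $f\in\nat^\nat$, let $x^{r,f}$ be the move of $\pO$ with $h_m=h^r$ and $u_m(n,i)=f(n)$ for all $m,n,i$.
Put $H(n)=2n(n+1)$.
For a move $y=(q_m,v_m)_m$ of $\pZ$ define
\[
C_y=\{r\in[1,2]:\text{some $q_m$ touches }h^r\},\qquad
S_y(n)=\{v_m(n,i): m\le n,\ i<2n\}.
\]
The set $C_y$ is countable by Lemma~\ref{l:div}(2), and $S_y$ is an $H$-slalom.
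Since $h^r(n)\le2n$, we have that
\begin{equation}
\label{eq:key}
\text{if $y$ beats $x^{r,f}$, then $r\in C_y$ or $S_y$ captures $f$.}
\end{equation}

Let $F$ be a set of fewer than $\cof(\cN)$ moves of $\pZ$.
The union of the sets $C_y$, for $y\in F$, has size at most $|F|\cdot\aleph_0<\fc$, so it misses some $r\in[1,2]$.
By (F3), some $f$ is captured by no $S_y$ with $y\in F$.
By \eqref{eq:key}, $x^{r,f}$ beats every member of $F$.
Hence $\norm{K}_0\ge\cof(\cN)$.

Next, take $I\subseteq[1,2]$ of size $\aleph_1$, and a set $A$ of $\add(\cN)$ functions not all captured by one $H$-slalom.
For every $y$ there are $r\in I\smallsetminus C_y$ and $f\in A$ not captured by $S_y$.
By \eqref{eq:key}, the set $\{x^{r,f}:r\in I,\ f\in A\}$ is a winning family of $\pO$.
Hence $\norm{K}_1\le\aleph_1\cdot\add(\cN)=\add(\cN)$.

To prove $\norm{K}_0\le\cof(\cN)$ we use only the coordinate $m=0$.
Let $V$ be the union of the sets given by Lemma~\ref{l:find}(2), over all functions $g$ in the set given by Lemma~\ref{l:div}(4).
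Then $|V|\le\fd\cdot\cof(\cN)=\cof(\cN)$.
Take all moves with $q_0$ constant, $v_0\in V$, and zero functions in the other coordinates.
Consider any move of $\pO$.
If $h_0$ is not divergent, then some constant touches it.
Otherwise one of our functions $g$ satisfies $g\le^*h_0$, and some $v_0\in V$ finds $u_0$ within $g$, hence within $h_0$.
So our moves form a winning family.

It remains to prove $\norm{K}_1\ge\add(\cN)$.
Let $F$ be a set of fewer than $\add(\cN)$ moves $x=(h^x_m,u^x_m)_m$ of $\pO$.
We construct one move that beats them all.
Let $F_1$ consist of those $x\in F$ for which no $h^x_m$ is divergent, and let $F_2=F\smallsetminus F_1$.

For $x\in F_1$, the formula $\ell_x(m)=\liminf_n h^x_m(n)$ defines a function $\ell_x\in\nat^\nat$.
By (F1), $|F_1|<\cov(\cM)$.
So by (F2) some $z\in\nat^\nat$ agrees infinitely often with every $\ell_x$.
Let $q_m$ be the constant function with value $z(m)$.
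By Lemma~\ref{l:div}(1), for every $x\in F_1$ there is an $m$ such that $q_m$ touches $h^x_m$.

For $x\in F_2$, choose $m(x)$ such that $h^x_{m(x)}$ is divergent.
By (F1), $|F_2|<\fb$.
So Lemma~\ref{l:div}(3) gives a divergent $g$ with $g\le^*h^x_{m(x)}$ for all $x\in F_2$.
By Lemma~\ref{l:find}(1), one function $v$ finds all the $u^x_{m(x)}$ within $g$.
Put $v_m=v$ for all $m$.
Then $v_{m(x)}$ finds $u^x_{m(x)}$ within $h^x_{m(x)}$ for every $x\in F_2$.

The move $(q_m,v_m)_m$ beats every member of $F$, so $F$ is not a winning family.
\end{proof}

Applying Lemma~\ref{l:compile} to $P_1$, $K$, $D\wedge E$, $D$ and $E$ proves Theorem~\ref{thm:cichon}.
In particular, the two players need equally many strategies in the game for $P_1$ iff the continuum hypothesis holds.
Under that hypothesis all uncountable norms equal $\aleph_1$.
Known forcing results show how different they can be without it.

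\begin{corollary}
If ZFC is consistent, then it is consistent with each of the following statements.
\begin{enumerate}\itemsep0em
\item The eight norms of the games for $P_1$, $K$, $D$ and $E$ are pairwise different.
\item For every $k\ge1$, $\pO$ needs exactly $\aleph_k$ strategies in the game for $P_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \cite{GKMS}, Theorem~3.1, it is consistent that
\[
\aleph_1<\add(\cN)<\fb<\non(\cM)<\cov(\cM)<\fd<\cof(\cN)<\fc,
\]
which gives item~1.
The norm $\norm{P_k}_1$ is, by definition, the cardinal $\mathfrak e_2^{\mathrm{const}}(k)$ of \cite{BS}.
Theorem~3.7 there takes a non-decreasing sequence $(\kappa_k)_{k\ge2}$ of uncountable regular cardinals, below some $\lambda=\lambda^{<\lambda}$, and gives a generic extension in which $\mathfrak e_2^{\mathrm{const}}(k)=\kappa_k$ for all $k\ge2$.
The forcing is ccc, so it preserves cardinals.
We apply it over a model of GCH, with $\kappa_k=\aleph_k$ and $\lambda=\aleph_{\omega+1}$.
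The case $k=1$ is Lemma~\ref{l:easy}.
\end{proof}

\section{Conclusions and future work}
\label{s:end}

In a finite tree game with a regular objective, one can decide that a player has no winning strategy, but one cannot compute how many counter-strategies are needed to show it.
This number can be the running time of a Turing machine, or any of ten entries of Cichoń's diagram.

We have not classified all the norms.
The first open case is the remaining pair of the diagram, $\non(\cN)$ and $\cov(\cN)$.
Their combinatorial descriptions require a series of measures to converge.
Touching only forces a sequence to tend to infinity and does not control its rate, so our method does not reach them.

Two algorithmic questions also remain.
The existence of a countable winning family is $\Sigma^0_1$-hard, but we do not know its exact degree.
Nor do we know whether it is decidable for safety objectives, since the passage from $R$ to $R^\omega$ does not preserve closedness.

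\end{document}
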